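# Hotelling Games on Faulty Trees: The Stable Fault Rates Can Be Any Finite Union of Closed Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fault-prone Hotelling game, $n$ servers choose locations on a road that is cut at Poisson-distributed points, and every client goes to the nearest server it can still reach. Cohen and Peleg showed that on a segment, with $n\ge3$, a pure Nash equilibrium exists exactly when the fault rate is at least a threshold, and they proposed extending the analysis to networks. We show that no such theorem holds for trees. For every $n\geq3$ and every finite union $S$ of closed intervals of positive rates, we construct a caterpillar that has a pure equilibrium exactly at the rates in $S$. At every other rate it has no pure $\varepsilon$-equilibrium for small enough $\varepsilon$. Up to finitely many endpoints no other set of rates can occur, and two players do not suffice.

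One part of the segment result survives. If the edge lengths of a tree are rationally independent, then for any number of players all sufficiently large rates admit a pure equilibrium. Even on such trees, equilibria may first appear and disappear any finite number of times.

## 1 Introduction

**Background and Motivation.** In Hotelling's model of spatial competition [10], servers choose locations on a street and each client patronizes the nearest one. Pure equilibria need not exist, the best known example being three servers on a segment [6]. Cohen and Peleg [3] found that unreliable roads can repair this. They block the unit segment at the points of a Poisson process of rate $\lambda$, and prove that for $n\ge3$ servers a pure equilibrium exists if and only if $\lambda\ge\lambda_{\min}(n)\approx0.588n+1.049$.

Their theorem makes two qualitative statements. First, stability is *monotone*: raising the fault rate never turns a game with an equilibrium into one without. Second, stability is *eventual*: whatever the number of players, enough faults produce an equilibrium. Cohen and Peleg set the second statement beside the theorem that enough players produce an equilibrium on any reliable network [8, 11], and they leave networks with faults for future work. This paper determines how far the two statements extend to trees.

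**Contributions.** Both statements fail already on *caterpillars*, that is, segments with pendant edges attached. For each $n\ge3$, every finite union of closed intervals is the set of stable rates of some caterpillar (Theorem 3.1). So there are trees that no rate stabilizes, trees that are stable exactly at the rates *up to* a threshold, and trees that are stable at a single rate. The instability is not caused merely by an unattained best response, since sufficiently accurate approximate equilibria are excluded too. The caterpillar depends on $n$ and on the prescribed set, and its degrees and total length are large.

The theorem is tight in two respects. The stable rates of a tree always form a finite union of intervals (Theorem 3.2), and two players on a tree always have an equilibrium at small rates (Theorem 3.3).

We then consider trees with rationally independent edge lengths. On these, eventual stability holds for every number of players (Theorem 3.4), while monotonicity can still fail arbitrarily many times (Corollary 3.5).

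**Related Work.** Avin et al. [1] introduced line faults into the Hotelling game, allowing a single fault. The Poisson model and its threshold are from [3], and a threshold of the same kind appears in the tolerance-interval model of [4]. All three papers concern the segment. We know of no published result for line faults on a tree with a branching point.

Without faults, Eiselt and Laporte [7] studied three servers on a tree. Pálvölgyi [11] and Fournier and Scarsini [8] established equilibria on every network with sufficiently many players. The latter also note that on a star, existence is not monotone in the number of players. Dürr and Thang [5] showed that the discrete Voronoi game on a graph may lack equilibria.

Several of our ingredients are borrowed. Simulating vertex weights by pendant edges is a standard device (cf. [5]). Heijnen and Soetevent [9] observed that demand is discontinuous at junctions, and showed that price equilibria on graphs may fail to exist. The contest that destroys our equilibria resembles an all-pay auction [2]. The slots and the potential function in Theorem 3.4 follow the pattern of congestion games [12], and Theorem 3.2 is an application of Wilkie's theorem [13].

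## 2 The Model

**The Game.** Let $T$ be a finite tree whose edges are segments of positive length. We write $d(\cdot,\cdot)$ for distance and $|T|$ for total length. We assume that no vertex has degree 2, and call a vertex of degree at least 3 a *junction*. The tree is *generic* if its edge lengths are linearly independent over $\mathbb Q$.

Clients are spread over $T$ with unit density. Faults form a Poisson process on $T$ with rate $\lambda>0$ per unit length. We do not normalize $|T|$; multiplying all lengths by $c$ amounts to multiplying the rate by $c$.

Each player $i\in\{1,\dots,n\}$ picks a point $x_i\in T$, not necessarily a vertex. A player is *accessible* to a client if the path between them contains no fault. Each client is divided equally among the nearest accessible players, and is lost if there are none. The payoff $u_i(\mathbf x)$ is the expected mass of clients that player $i$ receives. On the unit segment this is the game of [3].

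**Stable Rates.** All strategies in this paper are pure. A profile is an *$\varepsilon$-equilibrium* if no player gains more than $\varepsilon$ by relocating, and a *Nash equilibrium* if this holds with $\varepsilon=0$. Define

$$\mathcal E(T,n)=\{\lambda>0:\text{a Nash equilibrium exists}\},$$

$$\mathcal E^*(T,n)=\{\lambda>0:\text{an $\varepsilon$-equilibrium exists for every }\varepsilon>0\}.$$

Clearly $\mathcal E\subseteq\mathcal E^*$. A *closed interval* means an interval that is closed relative to $(0,\infty)$. Single points, $(0,b]$ and $[a,\infty)$ all qualify.

## 3 Main Results

**Characterization of the Stable Rates.** Our main result is that the stable rates can be prescribed.

**Theorem 3.1.** *Let $n\ge3$, and let $S\subseteq(0,\infty)$ be a finite, possibly empty, union of closed intervals. There is a caterpillar $T$ with five junctions such that $\mathcal E(T,n)=\mathcal E^*(T,n)=S$.*

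The next two theorems show that neither the class of sets nor the range of $n$ can be enlarged.

**Theorem 3.2.** *For every tree $T$ and every $n$, the set $\mathcal E(T,n)$ is a finite union of intervals, and $\mathcal E^*(T,n)$ is a finite union of closed intervals.*

**Theorem 3.3.** *For every tree $T$, the set $\mathcal E(T,2)$ contains $\big(0,\frac1{3|T|}\big]$.*

Thus for each $n\ge3$, the sets $\mathcal E^*(T,n)$ are precisely the finite unions of closed intervals. The same holds for $\mathcal E(T,n)$ up to finitely many endpoints.

**Generic Trees.** If $S$ is bounded, some rational relation among the edge lengths is unavoidable.

**Theorem 3.4.** *For every generic tree $T$ and every $n\ge2$, the set $\mathcal E(T,n)$ contains all sufficiently large $\lambda$.*

Genericity does not restore the threshold.

**Corollary 3.5.** *For all $n\ge3$ and $k\ge1$ there is a generic caterpillar $T$ such that $\mathcal E(T,n)$ has at least $k$ bounded components. This property holds on a nonempty open set of edge lengths.*

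## 4 Overview of the Analysis

We outline the proof of Theorem 3.1. Complete proofs of all the results are in Appendix B.

**Fixing the Outer Players.** The spine of the caterpillar carries four bundles of pendant edges, at points $L,A,B,R$ from left to right. The bundles at $L$ and $R$ have edges of length 2. Those at $A$ and $B$ have edges of length 1, and $d(A,B)=1$. Seen from $A$ or from $B$, the two middle bundles together are worth exactly as much as one bundle of edges of length 2. Hence the relative values of the left, middle and right of the tree do not depend on $\lambda$. We choose these values so that one player must stand at $L$, $n-2$ at $R$, and one elsewhere.

**The Contest.** One further edge, the *prize*, hangs halfway between $L$ and $A$. If the middle player stands near $A$, then it and the player at $L$ can each take the prize from the other by a small move, and no equilibrium results. If the middle player stands at $B$ and the rate is not too small, the prize is not worth contesting.

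**The Switch.** A few extra edges at $A$ and $B$ make the advantage of $B$ over $A$ a positive multiple of

$$g(\lambda)=-\prod_j\big(2^{1-\lambda/t_j}-1\big),$$

where the $t_j$ are the prescribed endpoints. The sign of $g$ then decides whether an equilibrium exists. If $S$ includes all small rates, we also attach long edges at $R$, which draw every player to $R$ at those rates.

## 5 Discussion

The threshold of [3] relies on the geometry of the segment. On a tree, more faults can destroy stability as well as create it, and the only general guarantee we obtain concerns generic lengths and large rates.

Three questions remain. Our construction uses junctions of high degree, and we do not know which sets of rates occur at maximum degree 3. We have proved Theorem 3.4 only for trees, and it would be natural to extend it to networks with cycles. Finally, one may ask whether cycles allow Theorem 3.1 to hold with two players.

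# Appendix

## A Background

A set of length $\ell$ is fault-free with probability $e^{-\lambda\ell}$, and faults in disjoint sets are independent. From an adjacent stretch of length $\ell$ containing no other player or junction in its interior, a lone player therefore earns

$$H(\ell)=\frac{1-e^{-\lambda\ell}}{\lambda}\qquad\text{or}\qquad M(\ell)=H(\ell)-\frac\ell2e^{-\lambda\ell},$$

according to whether the stretch ends at an unoccupied leaf or at another player [3, Claim B.2]. Both functions are increasing and concave. We have $M'(\ell)=\frac12e^{-\lambda\ell}(1+\lambda\ell)$ and $\ell e^{-\lambda \ell}\le H(\ell)$, so

$$0\le\tfrac12-M'(\ell)\le\tfrac\lambda2H(\ell),\qquad |M''(\ell)|\le\tfrac{\lambda^2}2H(\ell).\tag{1}$$

Wherever a player stands, it earns at most $2H(\ell)$ from any path of length $\ell$.

We also use Wilkie's theorem [13]: every subset of $\mathbb R$ defined by a first-order formula in $+,\times,<,\exp$ and real constants is a finite union of points and intervals.

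## B Analysis

### B.1 The Construction

Fix $n\geq 3$ and $S$. The parameters are chosen in the following order.

**Small rates.** There are two cases.

- *Case 1:* $S\supseteq(0,a]$ for some $a>0$. Take an integer $m\ge20/(1-e^{-2a})$, and let $\Lambda=12nm$ and $\lambda_0=\min(a,1/\Lambda)$.
- *Case 2:* otherwise. Let $m=1$, and take $0<\lambda_0\le1/10$ with $S\subseteq[\lambda_0,\infty)$.

In both cases $\lambda_0\le 1/10$. Put $\eta=\lambda_0/(10n)\le1/(100n)$, and choose $D$ with

$$e^{-\lambda_0(D/2-1)}\le\eta.\tag{2}$$

We abbreviate $r=e^{-\lambda}$ and $s=e^{-\lambda D/2}$.

**The switch.** List the finite endpoints of the components of $S\cap[\lambda_0,\infty)$ as $t_1\le t_2\le\cdots$, listing an isolated point twice. Let $g(\lambda)=-\prod_j(2^{1-\lambda/t_j}-1)$, where an empty product is 1. The $j$th factor changes from positive to negative at $t_j$. Hence

$$g(\lambda)\ge0\iff\lambda\in S\cap[\lambda_0,\infty).\tag{3}$$

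The function $g+s-rs+rs^2$ is an integer combination of exponentials $e^{-\lambda\ell}$ with $\ell\ge0$. It vanishes at $\lambda=0$, because $g(0)=-1$. So there are integers $c_j$ and lengths $\ell_j>0$ with

$$g(\lambda)+s-rs+rs^2=\sum_jc_j\big(1-e^{-\lambda\ell_j}\big).$$

**The frame.** The *spine* is the segment $[0,2D+1]$, with marked points

$$L=0,\qquad P=D/2,\qquad A=D,\qquad B=D+1,\qquad R=2D+1.$$

A *leg* is a pendant edge attached to the spine, and the *weight* of a leg of length $\ell$ is $H(\ell)$. Attach one leg of length 1, the prize, at $P$. For each $j$, attach $|c_j|$ *tuning legs* of length $\ell_j$, at $B$ if $c_j>0$ and at $A$ if $c_j<0$. The total weights $\omega_A,\omega_B$ of the tuning legs at $A$ and $B$ satisfy

$$\lambda(\omega_B-\omega_A)=g(\lambda)+s-rs+rs^2.\tag{4}$$

The spine, the prize and the tuning legs form the *frame*. Let $N$ be the number of these segments. Let $\ell^*$ be an upper bound on their lengths and, in Case 1, on $\Lambda$.

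**The bundles.** Let $K\ge(N+n)\ell^*/\eta$ be a multiple of $5m$. Our unit of payoff is

$$U=KH(2)=K(1+r)H(1).$$

Attach a bundle of legs at each of the four *hubs* $L,A,B,R$, and denote the total weight of the bundle at $h$ by $W_hU$.

| Hub $h$ | Bundle | $W_h$ |
|---|---|---|
| $L$ | $6K/5$ legs of length 2 | $6/5$ |
| $A$ | $K$ legs of length 1 | $1/(1+r)$ |
| $B$ | $K$ legs of length 1 | $1/(1+r)$ |
| $R$ | $(n-2+\frac15)K$ legs of length 2; in Case 1, also $K/m$ legs of length $\Lambda$ | at least $n-2+\frac15$ |

This completes the tree $T$. By concavity, $H(\ell^*)\le\frac{\ell^*}2H(2)$. Also, $\lambda U=K(1-e^{-2\lambda})\ge K\lambda_0$ for $\lambda\ge\lambda_0$. Therefore

$$2(N+n)H(\ell^*)\le\eta U\ \text{ for all }\lambda>0,\qquad\lambda U\ge1\ \text{ for }\lambda\ge\lambda_0.\tag{5}$$

In Case 1 the long legs add $H(\Lambda)/(mH(2))$ to $W_R$. For $\lambda\ge a$ this is at most $1/(m(1-e^{-2a}))\le1/20$. For $\lambda\le\lambda_0$ it is at least $(\Lambda/2)/(2m)=3n$. So in both cases

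$$W_R\le n-2+\tfrac14\ \text{ if }\lambda\notin S,\qquad W_R\ge3n\ \text{ if }\lambda\in S\text{ and }\lambda<\lambda_0.\tag{6}$$

### B.2 Estimating Payoffs

Let $p_{ih}(\mathbf x)$ be the expected share that player $i$ receives of a client located at hub $h$. Define the *reduced payoff* as $\tilde u_i=\sum_hW_h\,p_{ih}$.

**Lemma B.1.** *At every rate and in every profile, $|u_i/U-\tilde u_i|\le\eta$. If all players are on the spine, then $u_i/U\ge\tilde u_i$.*

*Proof.* Consider a leg of length $\ell$ at hub $h$ that has no player on it, except possibly at $h$. A client at depth $t$ reaches $h$ with probability $e^{-\lambda t}$, independently of the faults elsewhere, and then acts like a client at $h$. So the leg contributes exactly $H(\ell)p_{ih}$ to $u_i$. This leaves the frame and at most $n$ occupied legs. Each of these segments causes an error of at most $2H(\ell^*)$, and (5) applies. If all players are on the spine, the only error is the nonnegative contribution of the frame. ∎

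**Claim B.2.** *The reduced payoffs have the following properties.*

1. *The players at a point $x$ together obtain at most $e^{-\lambda d(x,[A,B])}\le1$ from the hubs $A$ and $B$.*
2. *A player at $x$ obtains nothing from hub $h$ if the path from $h$ to $x$ contains an occupied point other than $x$.*
3. *If $L$ and $R$ are both occupied, the players at $L$ together obtain less than $3/5$ from $A$ and $B$. The same holds at $R$.*

*Proof.* Part 1 follows from $e^{-\lambda t}+e^{-\lambda(1-t)}\le1+r$ for $t\in[0,1]$. Part 2 is immediate. For Part 3, let $q=e^{-\lambda D}\le r$. A client at $B$ goes to $L$ only if it is cut off from $R$. So the amount in question is at most

$$\frac{q+qr(1-q)}{1+r}=q-\frac{q^2r}{1+r}\le q-\frac{q^3}2<\frac35.$$

The case of $R$ is symmetric. ∎

### B.3 Optimizing the Payoff of a Single Player

In this section the other players are fixed on the spine, and $u(y)$ is the payoff of the remaining player when it stands at $y$.

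**Lemma B.3.** *Let $y$ lie at depth $t>0$ on a leg of length $\ell$ attached at $h$. Then either $u(y)\le3H(\ell)\le\eta U$, or $h$ is unoccupied and $u(y)<u(h)$.*

*Proof.* The leg itself yields at most $H(t)+H(\ell-t)$, and if $h$ is occupied there is no other income. Suppose $h$ is unoccupied. A client outside the leg that is served from $y$, even in part, would be served wholly from $h$. Serving it from $y$ also requires the independent event that $[h,y]$ is fault-free. Thus

$$u(y)\le H(t)+H(\ell-t)+e^{-\lambda t}\big(u(h)-H(\ell)\big)=u(h)+\lambda H(t)\big(H(\ell)+H(\ell-t)-u(h)\big).$$

If $u(h)\le2H(\ell)$, the middle expression is at most $3H(\ell)$, which is at most $\eta U$ by (5). Otherwise the last expression is less than $u(h)$. ∎

Define

$$V_A=U+M(D)+M(D+1)+\omega_A+r\omega_B+H(1)s,$$

$$V_B=U+M(D)+M(D+1)+r\omega_A+\omega_B+H(1)rs(1-s).$$

Both lie in $[U,(1+\eta)U]$ by (5). Since $1-r=\lambda H(1)$, Equation (4) gives

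$$V_B-V_A=H(1)\,g(\lambda).\tag{7}$$

**Lemma B.4.** *Let $\lambda>0$. Suppose that one other player is at $L$ and $n-2$ are at $R$. Then $u(B)=V_B$, and $u(y)\to V_A$ as $y$ increases to $A$ along the spine. Moreover:*

1. *If $g(\lambda)\ge0$, then $u(y)\le V_B$ for all $y\ne R$.*
2. *If $g(\lambda)<0$, then for every $\delta\in(0,1)$ there is $\kappa>0$ such that $u(y)\le V_A-\kappa$ for all $y\notin(A-\delta,A)\cup\{R\}$.*

*Proof.* For $y$ in the interior of the spine, put

$$\psi(y)=KH(1)\big(e^{-\lambda|y-A|}+e^{-\lambda|y-B|}\big),$$

$$\xi(y)=M(y)+M(R-y)+\omega_Ae^{-\lambda|y-A|}+\omega_Be^{-\lambda|y-B|}+\chi(y)H(1)e^{-\lambda|y-P|},$$

where $\chi(y)=1$ for $y\le2P=A$, and $\chi(y)=1-s$ for $y>2P$. When $y>2P$, a client at $P$ goes to $y$ only if it is cut off from $L$. Hence $u\le\bar u:=\psi+\xi$. Equality holds at $B$ and at points slightly to the left of $A$. Direct evaluation gives

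$$\bar u(A)=V_A,\qquad u(A)=V_A-\tfrac12H(1)s^2,\qquad\bar u(A^+)=V_A-H(1)s^2\ge U,\qquad\bar u(B)=V_B.$$

By (1) and (5), away from $P,A,B$ we have $|\xi'|\le\lambda\eta U$ and $|\xi''|\le\lambda^2\eta U$.

Where $\psi<U/2$, we have $\bar u<(\frac12+\eta)U$. Where $\psi\ge U/2$, the derivatives of $\psi$ dominate those of $\xi$:

- Left of $A$, such points form an interval ending at $A$. On it $\psi'=\lambda\psi$, so $\bar u$ is strictly increasing.
- Right of $B$, they form an interval starting at $B$. On it $\psi'=-\lambda\psi$, so $\bar u$ is strictly decreasing.
- At such points in $(A,B)$ we have $\psi''=\lambda^2\psi$, so $\bar u''>0$ and $\bar u$ has no local maximum.

Consequently, the supremum of $\bar u$ over $(L,A-\delta]$ is less than $V_A$, and on $(A,R)$ we have $\bar u\le\max\{V_B,\ V_A-H(1)s^2\}$.

At $y=L$ the reduced payoff is at most $(\frac65+\frac35)/2=0.9$, so $u(L)\le(0.9+\eta)U$. Points on legs are covered by Lemma B.3, as no leg is attached in $(A-\delta,A)$. Both parts now follow from (7). ∎

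**Lemma B.5.** *Let $\lambda\ge\lambda_0$. Suppose that $n-2$ other players are at $R$ and one is at $x\in\{B,R\}$. Then $u(y)\le u(L)$ for all $y\ne R$.*

*Proof.* We have $u(L)\ge\frac65U$. For spine points $y\in[0,\frac12]$, none of $P,A,B$ changes its ranking of the players. Therefore

$$u(y)=\tfrac65Ue^{-\lambda y}+H(y)+M(x-y)+ce^{\lambda y},$$

where the last term accounts for the legs at $P,A,B$. Their total weight is at most $3U$, so $0\le c\le3Ue^{-\lambda D/2}$. By (2) and (5),

$$u'(y)\le\lambda Ue^{-\lambda y}\big(-\tfrac65+1+3\eta\big)<0.$$

For $\frac12\le y\le D/2$, Claim B.2 bounds the reduced payoff by $\frac65e^{-\lambda_0/2}+\eta$. For $D/2\le y<R$, it bounds it by $\frac65\eta+1$. Both bounds are less than $\frac65-\eta$, since $1-e^{-\lambda_0/2}\ge\lambda_0/4$. Lemmas B.1 and B.3 complete the proof. ∎

### B.4 Rates Without an Equilibrium

Throughout this section $\lambda\notin S$. By (3) and (6), $g(\lambda)<0$ and $W_R\le n-2+\frac14$.

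**Claim B.6.** *In every profile, some player has reduced payoff at most $1.18$.*

*Proof.* If $\lambda\le1/10$, then $r\ge0.9$, and so $\sum_i\tilde u_i\le\sum_hW_h\le n+0.51<1.18n$.

Let $\lambda>1/10$, and suppose that all reduced payoffs exceed $1.18$. A player is at distance less than $D/2$ from at most one of the sets $\{L\}$, $[A,B]$, $\{R\}$. By (2) and Claim B.2, the sets at distance at least $D/2$ give it at most $(n+1)\eta<0.02$ in total. Since $[A,B]$ gives it at most 1, every player obtains more than $1.16$ from $L$ alone or from $R$ alone. Hub $L$ can supply this amount to at most one player, and hub $R$ to at most $n-2$. This is a contradiction. ∎

**Lemma B.7.** *If $\varepsilon\le\eta U$, then every $\varepsilon$-equilibrium has exactly one player at $L$, exactly $n-2$ at $R$, and one elsewhere.*

*Proof.* By Lemma B.1, no move raises the mover's reduced payoff by more than $3\eta\le0.03/n$.

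If $L$ or $R$ were unoccupied, the player of Claim B.6 could move there and obtain at least $1.2$. So both are occupied.

Suppose that all players are at $L$ or $R$. Then $L$ holds at least 2 players or $R$ holds at least $n-1$. By Claim B.2, some reduced payoff is at most

$$\max\Big\{0.9,\ \frac{n-2+\frac14+\frac35}{n-1}\Big\}=1-\frac{0.15}{n-1}.\tag{8}$$

That player would obtain 1 at $A$, which is too large a gain.

So some player is at neither $L$ nor $R$, and its reduced payoff is at most 1. If $R$ held at most $n-3$ players, moving to $R$ would give it at least $W_R/(n-2)>1+3\eta$. Thus $R$ holds at least $n-2$ players, and the lemma follows. ∎

**Lemma B.8.** *For some $\varepsilon>0$ there is no $\varepsilon$-equilibrium.*

*Proof.* By Lemma B.7 it suffices to consider profiles $(L,y,R,\dots,R)$.

Suppose first that $y\in(A-\delta,A)$ for a small $\delta$, and let player 1 move from $L$ to the spine point $2\delta$. Before the move it is farther from $P$ than $y$ is, and afterwards it is closer. Its income from the prize therefore changes from $H(1)s(1-e^{-\lambda(y-P)})$ to $H(1)se^{2\lambda\delta}$. Its remaining income at a point $z\in[0,2\delta]$ is $\frac65Ue^{-\lambda z}+H(z)+M(y-z)$. As $\delta\to0$, its gain tends to $H(1)s^2$, uniformly in $y$. Fix $\delta$ so that the gain is at least $\frac12H(1)s^2$.

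If $y\notin(A-\delta,A)\cup\{R\}$, then by Lemma B.4 player 2 can gain at least $\kappa/2$ by moving just left of $A$. Any $\varepsilon<\min\{\eta U,\frac12H(1)s^2,\kappa/2\}$ is therefore as required. ∎

### B.5 Existence of a Nash Equilibrium

**Lemma B.9.** *If $\lambda\in S$, then one of the following profiles is a Nash equilibrium:*

$$\mathbf x^1=(L,B,R,\dots,R),\qquad\mathbf x^2=(L,R,R,\dots,R),\qquad\mathbf x^3=(R,R,\dots,R).$$

*Proof.* If $\lambda<\lambda_0$, then by (6) each player earns at least $3U$ in $\mathbf x^3$. A deviator earns at most $(\frac65+1+\eta)U$, so $\mathbf x^3$ is an equilibrium.

Let $\lambda\ge\lambda_0$. Then $g(\lambda)\ge0$, so by Lemma B.4, $B$ or $R$ is a best response for player 2 in $\mathbf x^1$.

*Suppose that $R$ is a best response.* Then in $\mathbf x^2$ all players at $R$ are best responding. By Lemma B.5, $L$ or $R$ is a best response to $n-1$ players at $R$. In the first case $\mathbf x^2$ is an equilibrium, and in the second $\mathbf x^3$ is.

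*Suppose that $B$ is a best response.* We check the other players in $\mathbf x^1$, using Lemma B.1 and Claim B.2.

Player 2 would earn at least $W_RU/(n-1)$ at $R$, so $W_R/(n-1)\le V_B/U\le1+\eta$. If player 1 moves to $R$, then player 2 separates it from the other three hubs, and it earns at most $(1+2\eta)U<\frac65U$. Its other moves are covered by Lemma B.5.

If $n\ge4$, a player at $R$ earns at least $\big(1+\frac1{5(n-2)}\big)U>(1+\eta)U$. When it leaves, $R$ remains occupied. Its reduced payoff is then at most $0.9$ at $L$ and at most 1 elsewhere, so it does not gain.

If $n=3$, the player at $R$ earns at least $W_RU\ge\frac65U$. At the point $R-z$, for $0\le z<D$, it earns

$$W_RUe^{-\lambda z}+H(z)+M(D-z),$$

which decreases in $z$ because $\lambda W_RU>1$. At $B$ its reduced payoff is at most $(1+W_R)/2\le W_R-0.1$. Left of $B$ it obtains nothing from $R$, so its reduced payoff is at most 1 away from $L$, and at most $(\frac65+\eta)/2$ at $L$. None of these moves is improving, and Lemma B.3 covers the legs. ∎

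*Proof of Theorem 3.1.* Lemma B.9 gives $S\subseteq\mathcal E(T,n)$, and Lemma B.8 gives $\mathcal E^*(T,n)\subseteq S$. ∎

*Proof of Corollary 3.5.* Build $T$ for $S=\bigcup_{j=1}^k[2j-\frac12,2j+\frac12]$. Among the rates $1,2,\dots,2k+1$, the function $g$ is positive at the even ones and negative at the odd ones. Fix one of these rates. We show that existence or nonexistence of a Nash equilibrium persists when all edge lengths change by $o(1)$. We keep the names of the five junctions and the numbers $U,W_h,V_A,V_B$.

Lemma B.1 and Claim B.2 hold up to $o(1)$, and the explicit payoff formulas keep their form, with coefficients changed by $o(1)$. Lemmas B.3, B.5 and B.7, and the checks of players $1,3,\dots,n$ in Lemma B.9, use these estimates with slack, so they persist.

The one change is in Lemma B.4, where the jump is now at $2P=A+o(1)$. Fix a small $\delta$ before choosing the size of the perturbation. Outside $(A-\delta,A+\delta)$, the monotonicity and convexity arguments are unchanged. Inside this interval, the payoff is $V_A+O(\delta)$ to the left of $2P$, and at most $V_A-\frac12H(1)s^2+O(\delta)$ elsewhere.

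If $g>0$, then for small $\delta$ the point $B$ remains optimal among all $y\ne R$, and the proof of Lemma B.9 gives an equilibrium. If $g<0$, points just left of $\min(A,2P)$ earn $V_A-o(1)$. By these estimates and Lemma B.3, in a Nash equilibrium player 2 must then lie in $(A-\delta,2P)$. But then player 1 gains by moving to $2\delta$, as in Lemma B.8.

So on an open set of edge lengths, $\mathcal E(T,n)$ contains $2,4,\dots,2k$ and omits $1,3,\dots,2k+1$. This open set contains generic length vectors, since the others lie in countably many hyperplanes. ∎

### B.6 Limits of the Construction

*Proof of Theorem 3.2.* Fix the edges containing the players and a client $z$. By inclusion–exclusion, the probability that a given set of players is the accessible set is a signed sum of terms $e^{-\lambda\ell}$, where $\ell$ is the length of the subtree spanned by $z$ and some of the players. The space of pairs $(\mathbf x,z)$ splits into finitely many polyhedral cells, on each of which these lengths are affine and the client's ranking of the players is constant. Integrating over $z$ expresses $u_i$ by finitely many formulas in $\mathbf x$ and $\lambda$ that use only arithmetic and $\exp$. Hence $\mathcal E$ and $\mathcal E^*$ are first-order definable, and Wilkie's theorem applies.

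The fault processes of rates $\lambda$ and $\lambda'$ can be coupled to agree with probability at least $1-|T|\,|\lambda-\lambda'|$. Their payoffs thus differ by at most $|T|^2|\lambda-\lambda'|$, uniformly over profiles. It follows that $\mathcal E^*$ is closed. ∎

*Proof of Theorem 3.3.* Let $c$ maximize $F(x)=\int_Te^{-\lambda d(x,z)}dz$, and place both players at $c$. Each earns $F(c)/2$. Let $C$ be a component of $T\setminus\{c\}$, and let $F_C$ be its contribution to $F(c)$. The derivative of $F$ at $c$ in the direction of $C$ is $\lambda(2F_C-F(c))$, so $F_C\le F(c)/2$.

A player moving to $y\in C$ at distance $t$ from $c$ can serve only clients in $C$. When $[c,y]$ is fault-free, it loses half of this path although the whole path is accessible. It therefore earns at most

$$\int_Ce^{-\lambda d(y,z)}dz-\frac t2e^{-\lambda t}\le F_C+t\Big(\lambda|T|-\frac12e^{-\lambda|T|}\Big).$$

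For $\lambda|T|\le1/3$ this is at most $F_C$. ∎

### B.7 Generic Trees

Fix a generic tree $T$ and $n\ge2$. A segment is covered by [3, Theorems 3.1 and 3.3], which give an equilibrium on the unit segment at all rates when $n=2$, and at all $\lambda\ge\lambda_{\min}(n)$ when $n\ge3$. So assume that $T$ has a junction. Notation in this section is independent of the construction above, and all asymptotics are for $\lambda\to\infty$.

Let $Z$ be the finite set of points that divide an edge into at most $n+1$ equal parts, vertices included. By genericity, no junction is the midpoint of a path from a junction to another point of $Z$. Choose $\rho>0$ so that these midpoints are farther than $2\rho$ from all junctions, and distinct points of $Z$ are at least $8\rho$ apart. A profile is *regular* if each player is at a junction or within $\rho$ of a non-vertex point of $Z$.

**Lemma B.10.** *Let $\lambda$ be large, and let one player of a regular profile stand at or move to a point $y$.*

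1. *If $y$ is a junction holding $k-1$ other players, it earns $(\deg(y)/k+o(1))/\lambda$.*
2. *If $y$ is within $\rho$ of a junction $v$ holding no other player, it earns no more than it would at $v$.*
3. *In all other cases it earns at most $(2+o(1))/\lambda$.*

*Proof.* Clients farther than $\rho$ from $y$ contribute at most $|T|e^{-\lambda\rho}$. In Part 1, all accessible clients within $\rho$ of $y$ go to $y$. In Part 3, those within $\rho$ that the player can win lie on its own edge. This proves Parts 1 and 3.

For Part 2, let $t=d(v,y)$. Split the payoff into the income $f(t)$ from clients beyond $y$, as seen from $v$, and the remaining income $b(t)$. As in Lemma B.3, $b(t)\le H(t)+e^{-\lambda t}b(0)$. Also $b(0)\ge2H(\rho)$, since $\deg v\ge3$. Hence

$$b(t)-b(0)\le H(t)\big(1-\lambda b(0)\big)\le(-1+o(1))H(t).$$

A client $z$ beyond $y$ changes its comparison with a rival at $x$ only if $0\le d(z,v)-d(z,x)\le t$. The projection of $z$ onto the path $[v,x]$ then lies in a segment of length $t/2$ adjacent to the midpoint of that path. By the choice of $\rho$ this segment contains no junction, so $z$ itself lies in it. These exceptional clients have total mass at most $nt$, and they are at distance at least $2\rho$ from $y$.

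For every other client beyond $y$, the move multiplies the expected share by exactly $e^{\lambda t}$. The clients in $[v,y]$ contribute $H(t)$ to $f(0)$. Therefore

$$f(t)\le e^{\lambda t}\big(f(0)-H(t)\big)+nte^{-2\lambda\rho}.$$

Using $f(0)\le1/\lambda+|T|e^{-8\lambda\rho}$ and $t\le e^{\lambda\rho}H(t)$, we get

$$f(t)-f(0)\le\lambda e^{\lambda t}H(t)\big(f(0)-1/\lambda\big)+ne^{-\lambda\rho}H(t)\le o(1)H(t),$$

uniformly for $t\le\rho$. Adding the two estimates proves Part 2. ∎

Give each junction $v$ a sequence of *slots*, the $k$th of which has *value* $\deg(v)/k$. Let $n_0$ be the number of slots of value greater than 2. Let $\ell_v$ be the length of the shortest edge at $v$. Two junctions are *twins* if they have the same shortest edge. By genericity, distinct junctions with $\ell_v=\ell_w$ are twins, and distinct pairs of vertices are at distinct distances.

**Lemma B.11.** *If $n\le n_0$, then a Nash equilibrium exists for all large $\lambda$.*

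*Proof.* Let $\tau>2$ be the $n$th largest slot value. Put a player in every slot of value greater than $\tau$, and let $O$ be the set of junctions so occupied. Let $Q$ be the set of junctions $v$ for which $k_v=\deg(v)/\tau$ is an integer. The remaining players fill the slots of value $\tau$ at a set $X\subseteq Q$, which we must choose. By Lemma B.10, it suffices to exclude moves from $v\in X$ to $w\in Q\setminus X$.

*Payoffs.* Summing over edges, the expected mass accessible from $v$ is

$$F_v=\frac1\lambda\Big(\deg v+\sum_{z\ne v}(\deg z-2)e^{-\lambda d(z,v)}\Big),\tag{9}$$

where $z$ ranges over the vertices. For a set $Y$ of occupied junctions, let $J_v(Y)=e^{-\lambda d(v,Y\setminus\{v\})}$, taken as 0 if $Y\subseteq\{v\}$. The part of $F_v$ lost to other locations is $\Theta(J_v(Y))$. Indeed, a loss requires a fault-free path from $v$ to another location, and half of such a path is lost.

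Set $G_v=\tau/\lambda$ if $v$ belongs to a pair of twins contained in $Q\cap O$, and $G_v=F_v/k_v$ otherwise. In the first case $J_v=e^{-\lambda\ell_v}$, and $F_v/k_v-\tau/\lambda=o(J_v)$ by (9). So in both cases, when the other filled slots of value $\tau$ are at $X_0$, the slot at $v$ pays

$$G_v-\Theta\big(J_v(O\cup X_0)\big).\tag{10}$$

*A potential.* Let $\Phi(X)=\sum_{v\in X}\big(G_v-J_v(O\cup X)\big)$. Adding $v$ to $X_0$ raises each $J_z$, $z\in X_0$, by an amount between 0 and $e^{-\lambda d(z,v)}\le J_v(O\cup X_0)$. Hence $\Phi(X_0\cup\{v\})-\Phi(X_0)$ also has the form (10).

For a move from $v$ to $w$, take $X_0=X\setminus\{v\}$. The change in the mover's payoff and the change in $\Phi$ both have the form

$$(G_w-G_v)-\Theta(J_w)+\Theta(J_v).$$

By (9), $G_w-G_v$ is either identically zero or asymptotic to $ce^{-\lambda a}/\lambda$ with $c\neq0$. So unless $J_v=J_w\ne0$, either all three terms vanish or one dominates the other two. In either event the two changes have the same sign.

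Suppose $J_v=J_w\ne0$. By genericity, $v,w\in O$ and both quantities equal $e^{-\lambda d(v,w)}$. If $v$ and $w$ are not twins, then neither has a twin in $O$, and $\min(\ell_v,\ell_w)<d(v,w)$. This smallest exponent occurs exactly once in $G_w-G_v$, with a nonzero coefficient. So $G_w-G_v$ dominates, and the signs again agree.

*The choice of $X$.* The only moves left are those between twins in $Q\cap O$. They change neither $\Phi$ nor the occupied set $O\cup X$. Take a set $X$ of the required size that maximizes $\Phi$. In each such twin pair with exactly one member in $X$, use the member whose slot pays more. The resulting set still maximizes $\Phi$, and no move is improving. ∎

**Lemma B.12.** *If $n>n_0$, then a Nash equilibrium exists for all large $\lambda$.*

*Proof.* Fill all slots of value greater than 2. Every junction is now occupied, so the players divide $T$ into segments, or *regions*, on which payoffs are given by $H$ and $M$.

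*Placement.* A junction $v$ of even degree has a slot of value 2, to which we assign the *size* $\ell_v$. Give each edge $e$ further slots of sizes $|e|/2,|e|/3,\dots$. By genericity, equal sizes occur only at twins. Fill the $n-n_0$ largest of these slots, and let $\theta$ be the smallest filled size. If a filled slot ties with an unfilled one, fill whichever pays more; this choice does not affect the regions.

On an edge between two junctions, space the players equally. On an edge $e$ that ends in a leaf and has $j\ge1$ players, place them at distances $x,2x,\dots,jx$ from the junction, where $M'(x)=H'(|e|-jx)$. This is the canonical spacing of [3]. The equation reads

$$(j+1)x-\frac1\lambda\ln\frac{1+\lambda x}2=|e|,$$

and for large $\lambda$ it has a solution $x=|e|/(j+1)+o(1)$. So on any edge $e$ with $j$ players, all regions have length $|e|/(j+1)+o(1)$, and the profile is regular.

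*Stability.* By Lemma B.10, a player at a junction whose filled slots all have value greater than 2 has no improving move.

Every other player earns $2/\lambda-e^{-\lambda(a+o(1))}$, where $a$ is the limiting length of its shortest adjacent region. By construction $a\ge\theta$. All junctions remain occupied when such a player leaves. Its moves are of four kinds.

- A player on an edge gains nothing by moving between its two neighbors, or between its neighbor and the leaf, because $H$ and $M$ are concave.
- A move into any other region, on an edge $e$ with $j$ players, pays at most $2H\big(\frac{|e|}{2(j+1)}+o(1)\big)$. The next slot of $e$ is unfilled, so $\frac{|e|}{2(j+1)}\le\frac{|e|}{j+2}<\theta$, and the move loses.
- Joining a player on an edge pays at most $1/\lambda$. Taking a junction slot of value less than 2 also loses, by Lemma B.10.
- An unfilled slot of value 2 at a junction $w$ pays at most $2/\lambda-e^{-\lambda(\ell_w+o(1))}$, where $\ell_w\le\theta$. This loses if $\ell_w<\theta$. If $\ell_w=\theta$, then the slot of the twin $v$ of $w$ is filled. The players at $v$ do not gain, by our choice between the two slots. All other filled slots have size greater than $\theta$, so the remaining players have $a>\theta$ and lose.

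Hence the profile is a Nash equilibrium. ∎

*Proof of Theorem 3.4.* Combine Lemmas B.11 and B.12. ∎
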